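# Exact Equilibria of Zero-Sum Games from Small Linear Programs, in Sublinear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the computation of exact Nash equilibria in $n\times n$ zero-sum games. The descent method of Fasoulakis, Markakis, Roussakis and Santorinaios replaces the linear program of the game by a sequence of programs over $\rho$-best responses, but nothing guarantees that these programs are small. We show that it suffices to have few $\rho$-best responses at a single point. Suppose that at some equilibrium each player has at most $k$ of them, and let $K=k+\rho^{-2}\ln n$. We find an exact equilibrium with $\tilde O(nK)+\mathrm{poly}(K)$ operations and $\tilde O(K)$ linear programs, each with $\tilde O(K)$ variables and constraints. The algorithm needs to know neither $k$ nor $\rho$, and the bound contains no Hoffman-type constant. If only one player satisfies the assumption, $\tilde O(nK)$ payoff queries and polynomial time still suffice. In both results, the term $nK$ is optimal up to logarithmic factors.

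## 1 Introduction

This paper is about finding exact Nash equilibria of two-player zero-sum games without reading the whole payoff matrix. Approximate equilibria can be found in this way: Grigoriadis and Khachiyan [GK95] reach accuracy $\delta$ in time $\tilde O(n/\delta^2)$. Exact equilibria are normally obtained from a linear program (LP) containing all $n^2$ payoffs, even when few strategies matter.

Fasoulakis, Markakis, Roussakis and Santorinaios [FMRS25] proposed a method between these two extremes. They descend on the duality gap, along directions computed by an LP whose constraints are the $\rho$-best responses to the current profile. They prove that $O(\rho^{-1}\log(1/\delta))$ iterations suffice. The appeal of the method is that its LPs are small, but the evidence for this is experimental. Their analysis allows every LP to be as large as the game. Their fastest variant caps the size by force and has no guarantee, and they report occasional stalling at high accuracy.

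Near an equilibrium, the size of their LP is governed by the number of approximate best responses at that equilibrium. We ask whether this number, together with $\rho$, bounds the cost of solving the *entire* game.

The natural attempt is to compute an approximate equilibrium and discard the strategies that do badly against it. This fails at every accuracy. In the game with rows $(\frac12,\frac12+\varepsilon)$ and $(1,0)$, the profile (first row, second column) has duality gap $\varepsilon$. The second row is worse than the first by more than $\frac12$ there, yet the unique equilibrium uses it. An approximate equilibrium may also have many more near-best responses than an exact one.

Our starting point is that both failures are informative. A strategy that is nearly best now, but not at the equilibrium, shows in which direction the equilibrium lies. So does a local descent step that is stopped by its step size, however little it gains. We therefore measure progress by what is learned about the location of the equilibrium, instead of by the decrease of the gap.

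### 1.1 Our Contributions

Let payoffs lie in $[0,1]$, suppose that each player has at most $k$ pure $\rho$-best responses at some equilibrium, and put $K=k+\rho^{-2}\ln n$. Our main result (Theorem 9) computes an **exact** equilibrium with

$$O(nK\log^3 n)+\mathrm{poly}(K)$$

operations and $O(K\log^2n)$ LPs, each with $O(K\log^2 n)$ variables and constraints. Up to logarithms, the first term is the cost of reading $k$ rows and columns plus the cost of [GK95] at accuracy $\rho$. All remaining work depends on $n$ only polylogarithmically. The equilibrium need not be unique, its probabilities may be arbitrarily small, and the subgame of near-best responses may be arbitrarily ill-conditioned.

In Section 3.3 we assume the bound for only one player. Then $O(K)$ best-response computations suffice, and so do $O(nK\log^3n)$ payoff queries, both in polynomial time. A decaying schedule for $\rho$ attains all these bounds for the best pair $(k,\rho)$ of the given game, without knowing it.

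In Section 4 we prove that the term $nK$ cannot be improved beyond logarithmic factors. We also show that in Gaussian-perturbed games, with constant noise level, $K$ is nearly linear in the expected support size.

### 1.2 Related Work

The closest work on exact equilibria concerns small supports. In general $\Omega(n^2)$ queries are necessary [FS16], whereas a strict pure equilibrium can be found in time $O(n)$ [DHJKW24]. For $0/1$ games with a unique equilibrium of support size $k$, Auger et al. [ALRST14] obtain a bound of $k^{O(k)}n\log n$. For real payoffs, Maiti et al. [MBJR23] use $\tilde O(nk^5)$ queries, where $k$ bounds the union of all equilibrium supports. They need no margin $\rho$, but they search a matrix indexed by sets of up to $k$ strategies, so their bound is not a running time. To our knowledge, no earlier algorithm solves the games considered here in time $n\cdot\mathrm{poly}(k,1/\rho,\log n,L)$, where $L$ is the bit length of the payoffs.

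First-order methods either pay polynomially in $1/\delta$ [CJST19, CJJS24, KOS26], or converge geometrically at a rate set by a condition measure [GPS12]. Lu and Yang [LY23] bound the time needed to identify the active variables of an LP. Their bound involves the smallest nonzero slack, the smallest positive coordinate and a sharpness constant. Clarkson's reduction to small LPs [C95] requires one dimension of the input to be small. The exact oracle algorithm of [DVZ22] makes a number of calls polynomial in the dimension. The double oracle method [MGB03] is meant to exploit small supports, but it can be slow even when the support has constant size [ZS24].

We build on several known ideas. Minimizing over a ball is the boxstep method [MHB75], and finite termination of the Euclidean version is proved in [GLRR25]. Our centers are a variant of totally corrective entropy updates [WLR06]. Sampling from the difference of two iterates is due to [CJST19], and it is applied at dyadic scales in [CJJS24]. The cost there is quadratic in the path length, which would give a term $nK^2$ here. Lemma 7(a) is what reduces it to $nK$. Finally, Algorithm 2 modifies the randomized self-play of [GK95].

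## 2 Preliminaries

The game is $(R,-R)$ with $R\in[0,1]^{n\times n}$. The row player maximizes, $R_i$ is the $i$-th row, and $v$ is the value. We write $\Delta(S)$ for the distributions supported on $S$, and $z(S)=\sum_{i\in S}z_i$. We also use

$$B_S(c,r)=\{z\in\Delta(S):\|z-c\|_1\le r\},\qquad f_S(y)=\max_{i\in S}R_iy,\qquad f=f_{[n]}.$$

The duality gap is $V(x,y)=f(y)-\min_jx^\top Re_j$, and it vanishes exactly at the Nash equilibria. As in [FMRS25], let $BR_r^\rho(y)=\{i:R_iy\ge f(y)-\rho\}$, and define $BR^\rho_c(x)$ symmetrically.

**Definition 1 (Sparse games).** Let $\rho\in(0,1]$. The game is *$(k,\rho)$-row-sparse* if $|BR^\rho_r(y^*)|\le k$ for some optimal strategy $y^*$. It is *$(k,\rho)$-column-sparse* if $|BR^\rho_c(x^*)|\le k$ for some optimal strategy $x^*$. It is *$(k,\rho)$-sparse* if both hold.

These properties are preserved when $k$ increases or $\rho$ decreases.

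**Definition 2 (Effective support size).** Let $\kappa_r$ be the infimum of $k+\rho^{-2}\ln n$ over the pairs for which the game is $(k,\rho)$-row-sparse. Define $\kappa_c$ likewise, and let $\kappa=\max\{\kappa_r,\kappa_c\}$.

Every game is $(n,1)$-sparse, so $\ln n<\kappa\le 2n$. Throughout, $n$ is sufficiently large and $K=k+\rho^{-2}\ln n=O(n)$. The notation $\tilde O$ hides powers of $\log n$. An *operation* is a payoff query, an arithmetic operation or comparison (including $\exp$ and $\ln$), or a uniform random draw. LPs are solved exactly and are counted separately.

### 2.1 Warmup: Symmetric Games and Local Optima

We collect three elementary facts. The first is the symmetrization of Gale, Kuhn and Tucker [GKT50], which turns out to preserve sparsity. Let $N=2n+1$, let $R'$ have entries $(1+R_{ij})/2$, and define the skew-symmetric matrix

$$A=\begin{pmatrix}0&R'&-\mathbf 1\\-R'^\top&0&\mathbf 1\\ \mathbf 1^\top&-\mathbf 1^\top&0\end{pmatrix}\in[-1,1]^{N\times N}.$$

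A *solution* is a vector $z\in\Delta([N])$ with $Az\le0$.

**Lemma 3.** If $z=(x,y,\lambda)$ is a solution, then normalizing $x$ and $y$ gives an equilibrium of the game. If the game is $(k,\rho)$-sparse, there are a solution $z^*$ and a set $I^*$ with

$$|I^*|\le2k+1\qquad\text{and}\qquad (Az^*)_i\le-\rho/6\ \text{ for all }i\notin I^*.\tag{1}$$

*Proof.* A solution satisfies $R'y\le\lambda\mathbf 1$, $R'^\top x\ge\lambda\mathbf 1$ and $\|x\|_1\le\|y\|_1$. Since $R'>0$, the case $\lambda=0$ would force $z=0$. Hence $\lambda>0$ and $x\ne0$. Now $\lambda\|y\|_1\le x^\top R'y\le\lambda\|x\|_1$ gives $\|x\|_1=\|y\|_1$, so the normalized profile has zero gap.

For the second claim, let $v'=(1+v)/2$ and $z^*=(x^*,y^*,v')/(2+v')$. The entries of $Az^*$ are $R_iy^*-v$, $v-x^{*\top}Re_j$ and $0$, each divided by $2(2+v')\le6$. Let $I^*$ consist of the $\rho$-best responses of both players and the last index. ∎

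**Lemma 4.** For every nonempty polytope $P\subseteq\mathbb R^S$ and every $b\in\mathbb R^S$, there is $a\in P$ with $(a'-a)^\top(A_{SS}a+b)\le0$ for all $a'\in P$.

*Proof.* The expression equals $a'^\top A_{SS}a+b^\top(a'-a)$. It is affine in each argument and changes sign when the two are swapped. By the minimax theorem, its min-max value is $0$. ∎

The third fact turns a blocked descent step into a cut. The depth of the cut does not depend on how much the objective decreased.

**Lemma 5.** Let $\varphi$ be a maximum of finitely many linear functions, and let $c\in\Delta(S)$. Suppose that $y$ minimizes $\varphi$ over $B_S(c,r)$ but not over $\Delta(S)$. Then there is $h\in[-1,1]^S$ such that

$$h^\top(c-z)\ge r\quad\text{for every }z\in\Delta(S)\text{ with }\varphi(z)\le\varphi(y).$$

*Proof.* Let $Z$ be the polytope of these $z$. Suppose that some $z\in Z$ has $\|z-c\|_1<r$. Moving it slightly towards a global minimizer gives a point of the ball with value below $\varphi(y)$, a contradiction. Thus $\min_{z\in Z}\max_{\|h\|_\infty\le1}h^\top(c-z)\ge r$, and the minimax theorem provides $h$. ∎

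The vectors in Lemmas 4 and 5 are each found by one LP, obtained by dualizing the inner optimization. In Sections 3.1 and 3.2 these LPs have $O(|S|)$ variables and constraints.

## 3 Descent around Entropic Centers: Theoretical Analysis

In iteration $t$, our algorithms examine a small ball around a point $c_t$. They either finish or produce a vector $h_t$, which we call a *cut*. The cuts determine the next point as follows.

**Definition 6 (Centers).** Fix a dimension $d$ and $\gamma\in(0,1]$. For $t=0,1,\dots$, given the earlier centers $c_s$ and cuts $h_s\in[-1,1]^d$, let

$$\Phi_t(c)=\sum_{j=1}^dc_j\ln(dc_j)+\frac\gamma2\sum_{s<t}\max\{0,\ \gamma-h_s^\top(c_s-c)\}.$$

Let $\bar c_t$ minimize $\Phi_t$ over $\Delta([d])$. The *center* $c_t$ is any distribution with $\|c_t-\bar c_t\|_1\le\gamma/4$.

The first sum lies in $[0,\ln d]$, and it is $1$-strongly convex in the $\ell_1$ norm by Pinsker's inequality. Hence, with $m_t=\Phi_t(\bar c_t)$,

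$$\Phi_t(c)\ge m_t+\tfrac12\|c-\bar c_t\|_1^2.\tag{2}$$

To compute a center, it therefore suffices to minimize $\Phi_t$ within additive error $\gamma^2/128$ and round to $O(\log(2d/\gamma))$ bits per coordinate. This takes $\mathrm{poly}(d,t,1/\gamma)$ operations, for example by the ellipsoid method.

**Lemma 7.** For every sequence of cuts, chosen adaptively or not, the following hold.

(a) $\|c_t-c_s\|_1\le2\gamma\sqrt{t-s}$ for all $s<t$.

(b) Let $c^*\in\Delta([d])$. Suppose that $h_t^\top(c_t-c^*)$ is at least $-5\gamma$ for all $t<T$, and at least $\gamma$ for all but $k$ of these $t$. Then $T\le12k+4\gamma^{-2}\ln d$.

*Proof.* Take any $c$ and put $a=\|c-\bar c_t\|_1$. Since $h_t^\top(c_t-c)\le a+\gamma/4$, inequality (2) gives

$$\Phi_{t+1}(c)\ge m_t+\frac{a^2}2+\frac\gamma2\Big(\frac{3\gamma}4-a\Big)\ge m_t+\frac{\gamma^2}4.$$

Also $\Phi_{t+1}(\bar c_t)\le m_t+\frac\gamma2\cdot\frac{5\gamma}4$. Therefore

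$$\gamma^2/4\le m_{t+1}-m_t\le5\gamma^2/8.$$

For (a), combine $\Phi_s\le\Phi_t$ with (2) to get

$$\tfrac12\|\bar c_t-\bar c_s\|_1^2\le\Phi_s(\bar c_t)-m_s\le m_t-m_s\le\tfrac58\gamma^2(t-s).$$

Thus $\|c_t-c_s\|_1\le\gamma\sqrt{5(t-s)/4}+\gamma/2\le2\gamma\sqrt{t-s}$.

For (b), at most $k$ penalty terms are nonzero at $c^*$, and each is at most $3\gamma^2$. Since $m_0=0$, we get $T\gamma^2/4\le m_T\le\Phi_T(c^*)\le\ln d+3k\gamma^2$. ∎

Part (a) says that the centers move no faster than a random walk. As a result, the payoffs against them can be tracked with polylogarithmically many columns per iteration, on average.

**Lemma 8.** Let $M\in[-1,1]^{m\times d}$, with $m,d,T=O(n)$. As the centers $c_0,\dots,c_{T-1}$ are generated, one can compute vectors $p_t$ such that, with probability at least $1-n^{-3}$,

$$\|p_t-Mc_t\|_\infty\le\gamma/2\quad\text{for all }t<T.\tag{3}$$

This takes $O(n(T+\gamma^{-2})\log^3n)$ operations in total. The cut $h_t$ may depend on $p_0,\dots,p_t$.

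*Proof.* For $t\ge1$, let $\ell_t$ be the largest power of two dividing $t$, and let $u_t=c_t-c_{t-\ell_t}$. Put $\ell_0=\lceil\gamma^{-2}\rceil$ and $u_0=c_0$. By Lemma 7(a), $\|u_t\|_1^2\le4\gamma^2\ell_t$ for all $t$.

Let $H=\lceil\log_2T\rceil+1$ and $D=\lceil32H\ln(2mTn^3)\rceil$. Once $c_t$ is known, draw $D\ell_t$ fresh indices $j$ with probabilities proportional to $|u_{t,j}|$. Let $w_t$ be the average of the vectors $\|u_t\|_1\,\mathrm{sign}(u_{t,j})Me_j$, or $0$ if $u_t=0$. Set $p_0=w_0$ and $p_t=p_{t-\ell_t}+w_t$.

Conditionally on the past, each coordinate $\xi$ of $w_t-Mu_t$ has mean zero. By Hoeffding's lemma, it satisfies $\mathbb E e^{\lambda\xi}\le e^{2\lambda^2\gamma^2/D}$ for all $\lambda$. If the process has already stopped, take $\xi=0$.

A coordinate of $p_t-Mc_t$ is a sum of at most $H$ such errors, at times that depend only on $t$. By successive conditioning and the Chernoff bound, its absolute value exceeds $\gamma/2$ with probability at most $2e^{-D/(32H)}$. A union bound gives (3).

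Finally, $\sum_{1\le t<T}\ell_t\le TH$. So at most $D(TH+\ell_0)$ columns are sampled, at $O(n)$ operations each. ∎

### 3.1 The Main Algorithm

The algorithm works on the matrix $A$, with parameters

$$\mu=\rho/6,\qquad\gamma=\mu/6,\qquad T=12(2k+1)+\big\lceil5184\,\mu^{-2}\ln(N+1)\big\rceil=O(K).$$

It has two stages. The first finds a small set $S_0$ that carries most of the mass of $z^*$. The second searches for $z^*$ using centers in $\Delta(S_0)$, and picks up missing strategies on the way, however small their probabilities are.

> **Algorithm 1: Exact equilibrium from small LPs.**
>
> INPUT: Access to the entries of $R$, and parameters $k,\rho$.
>
> OUTPUT: A solution of $A$, or FAIL.
>
> 1. Set $S=\{1\}$. For each $\omega=1,\frac12,\frac14,\dots$ with $\omega>\gamma/2$, repeat $\lceil4\log_2n\rceil$ times: $S=\mathrm{Capture}(S,\omega)$.
> 2. Set $S_0=S$. For $t=0,\dots,T-1$:
>    - (a) Compute the center $c_t\in\Delta(S_0)$ and the estimate $p_t$ of $Ac_t$ from Lemma 8.
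>    - (b) If some $i\notin S$ has $p_{t,i}>-3\gamma$, add one such $i$ to $S$, let $h_t$ be row $i$ of $A$ restricted to $S_0$, and go to the next $t$.
>    - (c) By Lemma 4, find $z\in B_S(c_t,2\gamma)$ with $z'^\top Az\le0$ for all $z'\in B_S(c_t,2\gamma)$. If $(Az)_i\le0$ for all $i\in S$, return $z$.
>    - (d) Apply Lemma 5 to this ball and to $\varphi(z')=-z'^\top Az$. Let $h_t$ be the resulting vector, restricted to $S_0$.
> 3. Return FAIL.

Step 2(d) is well defined. Indeed, $\varphi(z)=0$ and $\varphi\ge0$ on the ball, while $\varphi(e_i)<0$ for some $i\in S$.

The subroutine plays the game against itself. It handles the strategies in $S$ by an LP and the others by multiplicative weights, and it pays a bonus to strategies that have not yet been drawn. It uses a dummy index $\circ$, whose row and column in $A$ are zero.

> **Algorithm 2: Capture$(S,\omega)$.**
>
> INPUT: A set $S\subseteq[N]$ and $\omega\in(0,1]$.
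>
> OUTPUT: A superset of $S$ with at most $T$ new elements.
>
> Set $O=[N]\setminus S$ and $U_0=O$, and let $q_0$ be uniform on $O\cup\{\circ\}$. For $t=0,\dots,T-1$:
>
> 1. Let $b_t\in\mathbb R^S$ be the average of the columns $A_{Sj}$ over $T$ independent draws $j\sim q_t$.
> 2. Let $a_t$ be given by Lemma 4, with $P=\{a\in\mathbb R^S_{\ge0}:a(S)\le1\}$ and $b=\omega b_t$. Let $z_t\in\mathbb R^N$ equal $a_t$ on $S$ and $\omega q_t$ on $O$.
> 3. Draw $j\in[N]$ with probability $z_{t,j}/2$, and $j=\circ$ with the remaining probability. Put $g_{t,i}=2A_{ij}+\mu\mathbf 1[i\in U_t]$ for $i\in O\cup\{\circ\}$.
> 4. Draw $i\sim q_t$ and set $U_{t+1}=U_t\setminus\{i\}$.
> 5. Let $q_{t+1}$ be the distribution with $q_{t+1,i}\propto q_{t,i}\exp(\mu g_{t,i}/216)$.
>
> Return $[N]\setminus U_T$.

### 3.2 Proof of Correctness and Running Time

We can now state the central result.

**Theorem 9.** On every game, Algorithm 1 uses $O(nK\log^3n)+\mathrm{poly}(K)$ operations and $O(K\log^2n)$ LPs, each with $O(K\log^2n)$ variables and constraints. With probability $1-O(n^{-3})$, both of the following hold:

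- any vector that it returns yields an exact Nash equilibrium;
- if the game is $(k,\rho)$-sparse, it does not return FAIL.

The proof uses one lemma for each stage. In both lemmas the game is $(k,\rho)$-sparse, and $z^*,I^*$ are as in (1).

**Lemma 10.** If $z^*([N]\setminus S)\le\omega$, then with probability at least $\frac12$ the output $S'$ of $\mathrm{Capture}(S,\omega)$ satisfies $z^*([N]\setminus S')\le\omega/2$.

*Proof.* Let $q^*$ be the distribution that equals $z^*/\omega$ on $O$ and puts its remaining mass on $\circ$. By skew-symmetry, $Az^*\le0$ and (1),

$$(z^*-z_t)^\top Az_t=-z_t^\top Az^*\ge\mu\omega\,q_t(O\setminus I^*).$$

Let $\epsilon_t=\|b_t-A_{SO}q_t\|_\infty$. We have $(Az_t)_S=A_{SS}a_t+\omega A_{SO}q_t$ and $z_S^*\in P$. By the choice of $a_t$, the coordinates in $S$ contribute at most $\|z^*_S-a_t\|_1\,\omega\epsilon_t\le2\omega\epsilon_t$ to the left side. Dividing by $\omega$, we obtain

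$$\sum_{i\in O}(q^*_i-q_{t,i})(Az_t)_i\ge\mu\,q_t(O\setminus I^*)-2\epsilon_t.$$

The conditional mean of $2A_{ij}$ in step 3 is $(Az_t)_i$. Moreover, $q_t(U_t)\le q_t(O\setminus I^*)+q_t(U_t\cap I^*)$ and $U_T\subseteq U_t$. Hence

$$\mathbb E\,(q^*-q_t)^\top g_t\ \ge\ \mathbb E\big[\mu\,q^*(U_T)-\mu\,q_t(U_t\cap I^*)-2\epsilon_t\big].\tag{4}$$

We sum (4) over $t$ and use three estimates.

- For gains in $[-3,3]$ and a step size $\eta\le\frac13$, the standard bound for multiplicative weights (see [AHK12]) gives $\sum_t(q^*-q_t)^\top g_t\le\eta^{-1}\ln(N+1)+9\eta T$. For $\eta=\mu/216$, this is at most $\mu T/12$.
- The sum $\sum_t\mathbb E\,q_t(U_t\cap I^*)$ is the expected number of elements of $I^*$ removed in step 4. It is at most $2k+1\le T/12$.
- Hoeffding's maximal inequality gives $\mathbb E\epsilon_t\le\sqrt{2\ln(2N)/T}\le\mu/24$.

Together they yield $\mu T\,\mathbb E\,q^*(U_T)\le\mu T/4$. By Markov's inequality, $z^*(U_T)=\omega q^*(U_T)\le\omega/2$ with probability at least $\frac12$. ∎

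**Lemma 11.** Suppose that $z^*([N]\setminus S_0)\le\gamma/2$ and that (3) holds. Then the second stage returns a vector.

*Proof.* For $S\supseteq S_0$, let $z^S$ be $z^*$ conditioned on $S$, and put $c^*=z^{S_0}$. Then

$$\|z^S-c^*\|_1=2\Big(1-\frac{z^*(S_0)}{z^*(S)}\Big)\le\gamma.\tag{5}$$

In particular, $\|z^*-c^*\|_1\le\gamma$. We check the hypothesis of Lemma 7(b) for $c^*$.

Suppose that step 2(b) adds $i$. Then $(Ac_t)_i\ge-\frac72\gamma$ by (3), and so

$$h_t^\top(c_t-c^*)=(Ac_t)_i-(Ac^*)_i\ge-\tfrac92\gamma-(Az^*)_i.$$

This is always at least $-5\gamma$. If $i\notin I^*$, it is at least $\mu-\frac92\gamma\ge\gamma$. No index is added twice, so there are at most $2k+1$ exceptional iterations.

Suppose instead that step 2(c) is reached. Since step 2(b) did not apply, (3) gives

$$(Az)_i\le(Ac_t)_i+2\gamma\le-3\gamma+\tfrac\gamma2+2\gamma<0\quad\text{for all }i\notin S.\tag{6}$$

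On the other hand, $\sum_iz^*_i(Az)_i=-z^\top Az^*\ge0$. Removing the terms with $i\notin S$, which are nonpositive, shows that $\varphi(z^S)\le0=\varphi(z)$. If step 2(d) is executed, the vector $h$ of Lemma 5 therefore satisfies $h^\top(c_t-z^S)\ge2\gamma$. Both $c_t$ and $c^*$ are supported on $S_0$, so (5) gives

$$h_t^\top(c_t-c^*)=h^\top(c_t-c^*)\ge\gamma.$$

By Lemma 7(b), the number of iterations that produce a cut is at most $12(2k+1)+144\mu^{-2}\ln N$. This is less than $T$. ∎

**Proof of Theorem 9.** Inequality (6) uses only (3), and not sparsity. Hence, whenever (3) holds, a returned vector satisfies $Az\le0$. By Lemma 3, it yields an exact equilibrium.

Now let the game be sparse. The hypothesis of Lemma 10 holds for $\omega=1$, and it remains true when $S$ grows. If it holds for some $\omega$, then after the $\lceil4\log_2n\rceil$ repetitions it holds for $\omega/2$, except with probability $n^{-4}$. There are $O(\log n)$ values of $\omega$. So Lemma 11 applies with probability $1-O(n^{-3})$.

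It remains to bound the cost. The first stage makes $O(\log^2n)$ calls to Capture, so $|S|=O(T\log^2n)$ throughout. Each round of a call takes $O(n)+\mathrm{poly}(K)$ operations and one LP. In the second stage, the estimates take $O(nT\log^3n)$ operations in total. Each iteration additionally takes $O(n)$ operations for step 2(b), $\mathrm{poly}(K)$ operations for the center, and at most two LPs. ∎

**Remark 12.** Suppose that the payoffs are $L$-bit rationals and that $\rho$ is a power of two. The LPs of Lemma 4 contain only entries of $A$, averages of $T$ entries, the parameters and the rounded centers. Each LP of Lemma 5 also uses a basic solution of the LP just before it. Bit lengths therefore do not accumulate, and all the LPs together take time $\mathrm{poly}(K,L)$. The output can also be verified exactly with $O(n|S|)$ further operations.

### 3.3 A Variant for One-Sided Sparsity

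We now assume only row-sparsity, so the column player may need all $n$ strategies. Put $\gamma=\rho/4$ and $v_S=\min_yf_S(y)$. A *pricing rule* receives $S$, $c$ and $y\in B_{[n]}(c,\gamma)$. It must either report correctly that $f(y)=f_S(y)$, or return a row $i\notin S$ with $R_ic\ge v-2\gamma$.

> **Algorithm 3: One-sided descent.**
>
> INPUT: A game, parameters $k,\rho$, and a pricing rule.
>
> OUTPUT: An exact Nash equilibrium, or FAIL.
>
> Set $S=\{1\}$. For $t=0,\dots,\lfloor12k+64\rho^{-2}\ln n\rfloor$:
>
> 1. Compute the center $c_t\in\Delta([n])$ and a minimizer $y$ of $f_S$ over $B_{[n]}(c_t,\gamma)$.
> 2. If the pricing rule returns a row $i$, add it to $S$ and set $h_t=R_i^\top$.
> 3. Otherwise, if $f_S(y)>v_S$, obtain $h_t$ from Lemma 5 with $\varphi=f_S$.
> 4. Otherwise, return $(x,y)$, where $x$ is optimal in the game restricted to the rows $S$.
>
> Return FAIL.

Step 1 plays the role of the direction-finding LP of [FMRS25]. Their step shrinks all probabilities by the same factor before redistributing the mass. Here the LP also chooses which mass to remove, and this is what makes Lemma 5 applicable.

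**Theorem 13.** Algorithm 3 returns only exact equilibria, and it does not fail on $(k,\rho)$-row-sparse games. It can be implemented in polynomial time in either of two ways:

(a) deterministically, reading one initial row and at most $12k+64\rho^{-2}\ln n+1$ best-response rows;

(b) with $O(nK\log^3n)$ payoff queries and error probability at most $n^{-3}$.

*Proof.* In step 4 we have $f(y)=f_S(y)=v_S=\min_jx^\top Re_j$, so $V(x,y)=0$.

For termination, we apply Lemma 7(b) with $c^*=y^*$. In step 3, $f_S(y^*)\le v\le f(y)=f_S(y)$, so $h_t^\top(c_t-y^*)\ge\gamma$. In step 2,

$$h_t^\top(c_t-y^*)\ge v-2\gamma-R_iy^*.$$

This is always at least $-2\gamma$, and it is at least $2\gamma$ unless $i\in BR_r^\rho(y^*)$. The exception occurs at most $k$ times. Hence at most $12k+64\rho^{-2}\ln n$ iterations produce a cut, which is fewer than the loop allows.

For (a), take a best response $i$ to $y$. If $R_iy\le f_S(y)$, report equality. Otherwise $i\notin S$ and $R_ic_t\ge f(y)-\gamma\ge v-\gamma$, so we may return $i$.

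For (b), apply Lemma 8 with $M=R$. If $S=[n]$, report equality. Otherwise let $i$ maximize $p_{t,i}$ outside $S$. Under (3), every row outside $S$ earns at most $p_{t,i}+\frac32\gamma$ against $y$. If this number is at most $f_S(y)$, report equality. If it is larger, then

$$v\le f(y)\le p_{t,i}+\tfrac32\gamma\le R_ic_t+2\gamma,$$

and we return $i$. Apart from the sampled columns, only the $O(K)$ rows in $S$ are read. ∎

The argument for (a) never uses the number of rows. It applies unchanged when the row player has exponentially many strategies.

### 3.4 A Decaying Schedule for $\rho$

The parameters $k$ and $\rho$ need not be known. For $j=1,2,\dots$, run Algorithm 1 or 3 with $\rho_j=2^{-j}$ and $k_j=\lceil4^j\ln n\rceil$. Stop at the first run that does not return FAIL.

**Theorem 14.** On every game, with probability at least $1-1/n$, this schedule finds an exact equilibrium within the asymptotic bounds of Theorem 9 with $K=\kappa$, or of Theorem 13 with $K=\kappa_r$, respectively.

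*Proof.* Let $j$ be the first index with $4^j\ln n>\kappa$. Then $4^j\ln n\le4\kappa$. By Definition 2, each player satisfies the sparsity condition for some pair with $k+\rho^{-2}\ln n<4^j\ln n$. Such a pair has $k\le k_j$ and $\rho\ge\rho_j$, so the game is $(k_j,\rho_j)$-sparse.

Except with probability $O(n^{-3}\log n)$, the schedule therefore stops by run $j$ with a correct answer. The cost bounds of the runs grow geometrically, so their sum is of the order of the last one. The argument for $\kappa_r$ is the same. ∎

## 4 Evaluation of the Bounds

### 4.1 Comparison with Lower Bounds

The next theorem shows that both $nk$ and $n/\rho^2$ are needed in Theorem 13(b). It also shows that the term $n\kappa$ in Theorem 14 is optimal up to logarithmic factors.

**Theorem 15.** Consider randomized algorithms that return an exact equilibrium with probability at least $0.99$ on every game of a given class. Their worst-case number of payoff queries is at least

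(a) $\Omega\big(n\min\{k+\rho^{-2},\,n/\ln n\}\big)$ for the $(k,\rho)$-row-sparse games, where $1\le k\le n$ and $\rho\le\frac13$;

(b) $\Omega(nK/\ln n)$ for the games with $\kappa\le K$, where $C\ln n\le K\le n$ and $C$ is an absolute constant.

### 4.2 Gaussian-Perturbed Games

In the worst case, $\kappa$ can be much larger than the support of an equilibrium. A random perturbation removes most of this discrepancy.

**Theorem 16.** Let $R=M+\sigma G$, where $M\in[0,1]^{n\times n}$ is arbitrary, $\sigma\in(0,1]$, and $G$ has independent standard Gaussian entries. Let $s$ be the expected support size of the row player's equilibrium strategy. With probability at least $0.9$, a fixed affine rescaling of $R$ has entries in $[0,1]$ and satisfies $\kappa=O(s\sigma^{-2}\log^3n)$.

By Theorem 14, these games are solved exactly with $\tilde O(ns/\sigma^2)+\mathrm{poly}(s,1/\sigma,\log n)$ operations, together with LPs whose number and dimensions are $\tilde O(s/\sigma^2)$. Appendix A contains the proofs of both theorems.

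## 5 Conclusions

We have shown that the number of $\rho$-best responses at one equilibrium, plus $\rho^{-2}\ln n$, bounds how many rows and columns must be examined to solve a zero-sum game exactly, up to logarithmic factors. This puts the small-LP approach of [FMRS25] on a rigorous footing, though with a different algorithm.

The results give no savings when the supports have size proportional to $n$, and we have not optimized the additive term $\mathrm{poly}(K)$. It also remains open whether the running time of Theorem 9 is attainable under one-sided sparsity, where we have matched only its leading term, as a query bound.

## A Missing Proofs from Section 4

### A.1 Proof of Theorem 15

We use two constructions. Bounds of the same form appear in [MBJR23], for finding all equilibria, and in [CHW12], for Euclidean classification.

**The bound $\Omega(nk)$.** Fill the first $k$ rows with $\frac12$ and the others with $0$. Independently in each column, raise a uniformly random one of the first $k$ entries to $1$. Call this matrix $R^0$. Obtain $R$ by lowering the $1$ of a uniformly random column $j^*$ back to $\frac12$. The only optimal column strategy of $R$ is $e_{j^*}$, and $R$ is $(k,\frac13)$-row-sparse.

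Fix the coins of an algorithm that makes at most $Q$ queries, and run it on $R^0$, stopping after $Q$ queries. Condition on all columns but one. In the remaining column, the algorithm probes a fixed sequence of $\ell\le k$ of the first $k$ positions until it finds the $1$. It finds it with probability $\ell/k$, and makes at least $\ell/2$ probes there in expectation. Summing over the columns, the expected number of ones found is at most $2Q/k$.

The runs on $R^0$ and $R$ coincide unless the former finds the $1$ of column $j^*$. The success probability on $R$ is thus at most $(2Q/k+1)/n$. Hence $Q=\Omega(nk)$.

**The bound $\Omega(n/\rho^2)$.** Assume that $\rho\le10^{-3}$ and $\rho^{-2}\le n/(64\ln n)$. We use payoffs in $[-1,1]$; rescaling to $[0,1]$ halves all differences. Let $d$ be the least power of two that is at least $8\rho^{-2}\ln n$, so $d\le n/4$. Let $m=\lfloor n/4\rfloor$.

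All entries outside the first $d$ columns equal $1$. On the first $d$ columns, the rows are:

- one row with all entries equal to $4\rho$;
- the rows $\pm w$, for each of the $d-1$ nonconstant rows $w$ of the Sylvester–Hadamard matrix;
- the rows $\pm a_1,\dots,\pm a_m$, where each $a_l\in\{-1,1\}^d$ is random;
- zero rows, to bring the total to $n$.

Under the distribution $P_0$, all entries of the $a_l$ are independent and uniform. The distribution $P_i$ is the same, except that the entries of $a_i$ have mean $\varepsilon=250\rho\le\frac14$.

*These games are sparse.* We claim that under each distribution, with probability $1-O(n^{-2})$, some $y^*\in\Delta([d])$ holds every row but the first to a payoff of at most $\rho$. Under $P_0$, take the uniform distribution and apply Hoeffding's inequality.

Under $P_i$, let $\beta$ be the average entry of $a_i$. By Hoeffding's inequality, with probability $1-O(n^{-3})$ we have $|\beta|\le\frac12$ and $|w^\top a_i|\le\rho d$ for all $w$. Put

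$$y^*_j=\frac{1-\beta a_{ij}}{d(1-\beta^2)}.$$

This is a distribution with $a_i^\top y^*=0$, $|w^\top y^*|\le\rho$ and $\|y^*\|_2^2\le4/(3d)$. For $l\ne i$, the vector $a_l$ is independent of $y^*$. So $|a_l^\top y^*|>\rho$ has probability at most $2e^{-3d\rho^2/8}\le2n^{-3}$, and the claim follows.

When $y^*$ exists, the value is $4\rho$ and the first row is an optimal strategy. After rescaling, the game is $(1,\rho)$-row-sparse and $(d,\rho)$-column-sparse. In particular, $\kappa\le17\rho^{-2}\ln n$.

*What a correct output satisfies.* Every optimal $y$ in such a game lies in $\Delta([d])$, with $|w^\top y|\le4\rho$ and $|a_l^\top y|\le4\rho$ for all $w$ and $l$. Parseval's identity gives $\|y\|_2^2\le1/d+16\rho^2\le25\rho^2$. Call $y\in\Delta([d])$ *flat* if $\|y\|_2\le5\rho$. Under each distribution, with probability at least $0.98$, the output is flat and satisfies $|a_l^\top y|\le4\rho$ for all $l$.

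*Few queries cannot achieve this.* Let $q=1/(100\varepsilon^2)$, and suppose that the algorithm makes at most $mq/100$ queries. Let $J_i$ be the set of positions of $a_i$ that it reveals. By Markov's inequality, some $i$ has $P_0(|J_i|>q)\le0.01$. Let $E$ be the event that

$$|J_i|\le q,\qquad\text{the output }y\text{ is flat},\qquad\sum_{j\in J_i}a_{ij}y_j\ge-54\rho.$$

Given the transcript, the unrevealed entries keep their original product law. If $y$ is flat, then $X=\sum_{j\in[d]\setminus J_i}a_{ij}y_j$ has conditional variance at most $25\rho^2$. By Chebyshev's inequality, $X$ is within $50\rho$ of its conditional mean with probability at least $0.99$.

Under $P_0$ this mean is zero, so $P_0(E)\ge0.98-0.01-0.01=0.96$.

Under $P_i$, on the event $E$, we have $y(J_i)\le5\rho\sqrt q\le\frac12$. So the conditional mean of $X$ is at least $125\rho$. If $X$ is within $50\rho$ of it, then $a_i^\top y\ge21\rho>4\rho$. Hence $P_i(E)\le0.02+0.01=0.03$.

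However, $E$ is determined by the coins, the other rows, and the first $\lfloor q\rfloor$ values revealed from $a_i$. The two laws of these data have relative entropy at most $q\varepsilon^2=0.01$. By Pinsker's inequality, $|P_0(E)-P_i(E)|<0.1$, a contradiction. Thus $\Omega(mq)=\Omega(n/\rho^2)$ queries are needed.

**Combining the bounds.** For (a), the first construction alone suffices when $\rho>10^{-3}$. When $\rho^{-2}>n/(64\ln n)$, use the second construction at the threshold value of $\rho$; those games remain sparse for smaller $\rho$. For (b), use the second construction with $17\rho^{-2}\ln n=\min\{K,17n/64\}$. ∎

### A.2 Proof of Theorem 16

Almost surely, $R$ and all its subgames are nondegenerate. Each of them then has a unique equilibrium, whose two supports have equal size (see [vS02]).

Let $y^{(i)}$ and $v^{(i)}$ be the optimal column strategy and the value after deleting row $i$, and put $Z_i=R_iy^{(i)}-v^{(i)}$. If $x_i^*=0$, then $(x^*,y^*)$ is also an equilibrium of the smaller game. In that case $y^{(i)}=y^*$ and $Z_i=R_iy^*-v\le0$. Consequently,

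$$\sum_i\Pr(Z_i>0)\le s.$$

Let $\Lambda=2\sqrt{\ln n}$ and $\rho=\sigma/(10\Lambda\sqrt s)$. Let $F_i$ be the event that $y^{(i)}$ has support size at most $100s$. Given the other rows, and on $F_i$, the variable $Z_i$ is Gaussian with standard deviation $\sigma\|y^{(i)}\|_2\ge\rho\Lambda$.

For a standard Gaussian $X$ and any real $b$,

$$\Pr(b-1/\Lambda\le X\le b)\le e^3\Pr(X>b)+n^{-2}.$$

Indeed, if $b-1/\Lambda>\Lambda$, the left side is at most $e^{-\Lambda^2/2}=n^{-2}$. Otherwise, shifting the interval to the right by $1/\Lambda$ lowers the density by a factor of at most $e^3$. It follows that

$$\sum_i\Pr(F_i\text{ and }-\rho\le Z_i\le0)\le e^3s+1.$$

By Markov's inequality, with probability at least $0.99$ only $O(s)$ of these events occur. Also with probability at least $0.99$, both equilibrium supports have size at most $100s$. In that case, every $\rho$-best response $i$ outside the support of $x^*$ satisfies $F_i$ and $-\rho\le Z_i\le0$. The same argument applies to the columns. So the game is $(O(s),\rho)$-sparse with probability at least $0.97$.

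Finally, with probability $1-o(1)$ all entries lie in $[-3\sqrt{\ln n},\,1+3\sqrt{\ln n}]$. Mapping this interval to $[0,1]$ divides $\rho$ by $O(\sqrt{\ln n})$. Therefore

$$\kappa=O(s+\rho^{-2}\ln^2n)=O(s\sigma^{-2}\log^3n).\qquad∎$$
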